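\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\tilde{\mathcal{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Order-optimal inexactness schedules without a cost model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dessel and Glineur found the oracle accuracies that minimize the convergence bound of a given method under a computational budget. Their theorem needs the cost of accuracy to be known in advance, convex, and of product form. For smooth convex minimization, we show that these requirements can be dropped at the price of constant factors, provided that oracle calls can be interrupted. First, let every iteration have its own unknown monotone cost function. One randomized method, with the same horizon and budget, matches the optimal value of their master problem for every method whose median impact coefficient is comparable to the mean one. Second, let the costs be random, with medians bounded by one unknown monotone function. One deterministic method, which needs neither horizon nor budget, is then order-optimal among \emph{all} randomized methods with adaptively chosen accuracies, with or without strong convexity. We also give the order of the minimal cost explicitly.
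\end{abstract}

\section{Introduction}

Many iterative methods obtain their first-order information, or their next iterate, from an inner computation that is stopped early. The user selects the inexactness $\delta_k$ of the $k$-th oracle call and pays an amount of work $\cB_k(\delta_k)$.

\begin{example}[\emph{saddle-point problems}]\label{ex:saddle}
Let $F(x)=\frac{\mu}{2}\|x\|^2+\max_{v\in P}\{G(v)+\ip{Av}{x}\}$ with $G$ strongly concave and $P$ convex. An approximate inner maximizer provides an inexact gradient of $F$ \cite{DGN14,DGN13s}. Its accuracy can often be certified by a duality gap. The work needed to reach that accuracy is much harder to predict, since it depends on local conditioning and on the warm start.
\end{example}

Van Dessel and Glineur \cite{VG} consider methods whose error after $N$ calls is at most $\cE(a^T\delta)$, where $\cE$ is increasing and the \emph{impact coefficients} $a_k$ are positive. Given an interval $\Xi$ of accuracies and a budget $B$, their main theorem solves the master problem
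\begin{equation}\label{eq:master}
\mathrm{OPT}(N,B)=\inf\Big\{\cE(a^T\delta)\;\Big|\;\delta\in\Xi^N,\ \sum_{k=0}^{N-1}\cB_k(\delta_k)\le B\Big\}
\end{equation}
when $\cB_k=b_kh$, with $b$ and $h$ known and $h$ convex and differentiable. The solution is $\delta_k=(h')^{-1}(\lambda a_k/b_k)$, clipped to $\Xi$, for a suitable multiplier $\lambda$. Their online extension is a heuristic and still uses the cost model. We ask:
\begin{center}
\emph{Is a cost model needed to spend a budget well,\\ and could any other method spend it much better?}
\end{center}

\subsection{Related work}

Schedules that optimize the bound of a given method under a given cost law go back at least to \cite{MAB}. After \cite{VG}, they were derived for accelerated methods with absolute gradient errors \cite{LT} and for zeroth-order methods \cite{Suv}. The latter work also compares upper bounds within a family of methods, and finds that acceleration can hurt under a cost $\delta^{-r}$ with $r>1$. Gupta and Li \cite{GL} choose, stage by stage, from a pool of priced stochastic oracles. Paing and Jacot \cite{PJ} prove optimality among all methods for a different oracle, with gradient error $\delta$ at a known price $\delta^{-\gamma}$, when $\gamma>2$. For the oracle studied here, the lower bounds of \cite{DGN14,DGN13s} concern error accumulation at one fixed accuracy. We know of no earlier guarantee of either kind described in the abstract.

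Our basic step is a variant of the intermediate gradient method of Devolder, Glineur and Nesterov \cite{DGN13i}, to whom the idea of matching momentum to inexactness is due. Growing time limits come from restart strategies for Las Vegas algorithms \cite{LSZ}, and guessing a scale at random is standard in online algorithms \cite{ABFR}. Our hard instance follows the tradition of smoothed maxima of affine functions \cite{NY,GN} hidden by a random rotation \cite{WS}. Like Nesterov's quadratic \cite{Nes}, it has a geometrically decaying minimizer. What we add is a polytope for which the number of directions disclosed by a call is governed by the requested accuracy, at all scales at once.

\subsection{Contributions}
\begin{itemize}
\item For convex problems and arbitrary unknown monotone costs $\cB_k$, we attain the value \eqref{eq:master} up to a constant, with the same $N$ and $B$ (Theorem~\ref{thm:general}). This holds simultaneously against the gradient, fast gradient and intermediate methods. Rescheduling a fixed method online cannot do so (Proposition~\ref{prop:fixed}).
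\item When the costs obey a common unknown law, we give an online method that is order-optimal among all methods, for all budgets at once and also under strong convexity (Theorem~\ref{thm:online}). Only the median duration of a call has to be controlled.
\item We determine the order of the minimal cost. It can be polynomially smaller than the cost of the optimal schedules of \cite{VG} for both the gradient and the fast gradient method (Section~\ref{sec:closed}).
\end{itemize}
The theorem of \cite{VG} is exact and applies to abstract bounds. Ours hold up to constants, which are large and not optimized, and concern convex problems with known parameters $L,\mu,R$.

\subsection{Outline}
Section~\ref{sec:oracles} describes the oracles and a method that accepts any accuracies. Section~\ref{sec:main} explains how to select them and states the main results. The longer proofs are in Appendix~\ref{app}.

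\subsection{Preliminaries}
\paragraph{Notation} We write $[n]=\{0,\dots,n-1\}$. Norms are Euclidean and $\Pi_X$ is the projection on $X$. The letter $C$ denotes universal constants, and $\asymp$ means equality up to constant factors.

\paragraph{Problem class} Fix $L,R>0$ and $0\le\mu\le L/3$. An instance consists of a closed convex set $X\subseteq\R^d$, a convex function $F:X\to\R\cup\{\infty\}$, a point $x_0\in X$ and an oracle. We assume that $F$ has a minimizer $x^*$ with
\[
\|x_0-x^*\|\le R,\qquad F(x_0)-F^*\le LR^2,\qquad\text{where } F^*=F(x^*).
\]
The dimension is arbitrary. Methods query and output points of $X$, and all accuracies are positive.

\begin{definition}[\emph{levels and credit}]
For integers $j\ge0$, let $s_j=2^{-j}LR^2$ and $\kappa_j=\min\{2^j,L/\mu\}$, with $L/0=\infty$. For $\delta\le s_j$, set
\[
\theta_j(\delta)=\max\Big\{\frac1{\sqrt{\kappa_j}},\frac{\delta}{s_j}\Big\},\qquad
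\rho_j(\delta)=\frac1{\kappa_j\theta_j(\delta)}=\min\Big\{\frac1{\sqrt{\kappa_j}},\frac{s_j}{\kappa_j\delta}\Big\}.
\]
For $\delta>s_j$, set $\rho_j(\delta)=0$. We call $\rho_j(\delta)$ the \emph{credit} of $\delta$ at level $j$.
\end{definition}

\section{Tunable and Interruptible Oracles}\label{sec:oracles}

\subsection{Inexact oracles}
Given $y\in X$ and $\delta$, an \emph{informative oracle}, that is, a $(\delta,L,\mu)$-oracle in the sense of \cite{DGN13s}, returns $(\varphi,\tilde g)$ such that
\begin{equation}\label{eq:info}
\frac\mu2\|u-y\|^2\le F(u)-\varphi-\ip{\tilde g}{u-y}\le\frac L2\|u-y\|^2+\delta\qquad\forall u\in X.
\end{equation}
A \emph{step oracle} returns $w\in X$ and $g\in\R^d$ such that
\begin{equation}\label{eq:step}
F(u)\ge F(w)+\ip g{u-y}+\frac{\|g\|^2}{2L}+\frac\mu2\|u-y\|^2-\delta\qquad\forall u\in X.
\end{equation}
Our methods only use \eqref{eq:step}. Our lower bound holds even with \eqref{eq:info}.

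\subsection{Guideline examples}
\begin{example}[\emph{inexact gradients}]
Given \eqref{eq:info}, put $w=\Pi_X(y-\tilde g/L)$ and $g=L(y-w)$. Then $\ip{\tilde g}{u-w}\ge\ip g{u-w}$ on $X$. Combining the left inequality of \eqref{eq:info} at $u$ with the right one at $w$ gives \eqref{eq:step}.
\end{example}

\begin{example}[\emph{inexact proximal steps}]\label{ex:prox}
Let $X=\R^d$ and $F=f+\Psi$, where $f$ is $L$-smooth and $\mu$-strongly convex and $\Psi$ is proper, closed and convex. Let $(w,v)$ be a primal-dual pair for the proximal gradient subproblem at $y$, and put $g=\nabla f(y)+v$. The duality gap of the pair is
\[
\Psi(w)+\Psi^*(v)-\ip vw+\tfrac1{2L}\|L(w-y)+g\|^2 .
\]
If it is at most $\delta$, then \eqref{eq:step} follows from $\Psi(u)\ge\ip vu-\Psi^*(v)$ and the two quadratic bounds on $f$ at $y$.
\end{example}

\subsection{Cost of inexact oracles}
As in \cite{VG}, only oracle work is counted. We use one further feature of inner solvers: a call may carry a \emph{time limit} $T\ge0$. If the call needs work at most $T$, it succeeds and that work is paid. Otherwise it is aborted, costs $T$ and returns nothing. In particular, a call can be skipped for free.

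\subsection{The level method}
Start at level $j=1$ with $x=z=x_0$. To make a step at level $j$, choose $\delta\le s_j$ and a time limit, and set
\[
\gamma=L/\kappa_j,\quad\theta=\theta_j(\delta),\quad\rho=\rho_j(\delta),\quad\tau=\frac\rho{1+\rho},\quad y=(1-\theta)x+\theta z.
\]
Call the step oracle at $(y,\delta)$. If the call is aborted, nothing changes. Otherwise collect the credit $\rho$ and update
\begin{equation}\label{eq:update}
x_+=x+\frac\tau\theta(w-x),\qquad
z_+=\Pi_X\Big((1-\tau)z+\frac\tau\gamma\big(\mu y+(\gamma-\mu)x_0-g\big)\Big).
\end{equation}
As soon as the credit collected at level $j$ is at least $2$, that level is \emph{completed} and level $j+1$ starts with zero credit.

\begin{lemma}\label{lem:level}
Whatever the accuracies and time limits, $F(x)-F^*\le3s_{j-1}$ holds throughout level $j$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

\section{Order-Optimal Inexactness Schedules}\label{sec:main}

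\subsection{Framework}
We use one of two assumptions on the costs. In both cases, the functions involved are \emph{unknown} to our methods.

\paragraph{Assumption G (general costs).} There are $N$ successive slots, each allowing one call. In slot $k$, accuracy $\delta$ needs work at most $\cB_k(\delta)$. The functions $\cB_k:(0,\infty)\to[0,\infty]$ are nonincreasing and fixed before the run.

\paragraph{Assumption S (common cost law).} There is a nonincreasing $h:(0,\infty)\to[1,\infty)$ such that, conditionally on the past and on the query, a call at accuracy $\delta$ needs work at most $h(\delta)$ with probability at least $1/2$.

\medskip
Assumption G contains the model $b_kh$ of \cite{VG}: extend it by $\infty$ below $\Xi$ and by a constant above $\Xi$. Under Assumption S, a call may even fail to terminate.

Both main theorems rely on a converse of Lemma~\ref{lem:level}: every accurate method must collect credit at every level.

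\begin{theorem}\label{thm:lower}
Let $J,N\ge1$. There is a random instance with an informative oracle and the following property. Consider any randomized method that makes at most $N$ calls, at adaptively chosen accuracies $\delta_k$, and outputs $\hat x$. With probability at least $1/2$, either $F(\hat x)-F^*\ge2^{-27}s_J$, or there are weights $\lambda_{kj}\ge0$ such that
\begin{equation}\label{eq:split}
\sum_{j=1}^J\lambda_{kj}\le1\quad\text{for all }k,\qquad
\sum_k\lambda_{kj}\,\rho_j(\delta_k)\ge\frac1{36}\quad\text{for }j=1,\dots,J.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}. The instance has the form of Example~\ref{ex:saddle}, and each answer comes from a feasible point of the inner problem.\end{proof}

\subsection{The master problem under general costs}
In this subsection $\mu=0$. A \emph{benchmark} is any $N$-call method whose expected error is at most $\cE(a^T\delta)$, for every schedule $\delta\in\Xi^N$ and every instance with an informative oracle. Its \emph{spread} $\sigma$ is the largest number in $(0,1]$ such that at least $N/2$ indices satisfy $a_k\ge\sigma\|a\|_1/N$.

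If $a_k\propto(k+1)^q$ with $0\le q\le2$, then $\sigma\ge1/4$. Up to constants, this describes the gradient method ($q=0$), the fast gradient method ($q=2$) and the intermediate methods with power-law coefficients.

\paragraph{Rule 1.} Split the slots into $n=\lceil N/8\rceil$ consecutive groups of size at most $8$. Select one slot in each group, uniformly and independently, and skip the others. In a selected slot, draw a fresh integer $i\ge0$ with probability $2^{-i-1}$. If the current level is $j$, request
\[
\delta=s_j\min\{1,\,N2^{-j}4^{-i}\}\qquad\text{with time limit }B/n.
\]

\begin{theorem}\label{thm:general}
Let $\mu=0$ and let Assumption G hold. The level method with Rule~1 spends at most $B$. For every benchmark, with spread $\sigma$ and master value \eqref{eq:master}, its final iterate satisfies
\[
\E\,[F(x)-F^*]\le\frac C\sigma\,\mathrm{OPT}(N,B).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

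\begin{remark}
The proof uses the validity of the benchmark's bound only through inequality \eqref{eq:bench}. For the inexact accelerated forward-backward method \cite{BTB} with stepsize $1/L$, the bound recalled in \cite{VG} is of order $LR^2/N^2+N\delta$ at constant accuracy $\delta$, in the scaling of Example~\ref{ex:prox}. This satisfies \eqref{eq:bench} up to a constant, so that master problem is covered too.
\end{remark}

\paragraph{Interpretation} Under any feasible schedule, a constant fraction of the calls are both cheap and accurate. Rule~1 does not know which ones. It does not need to, because an aborted call receives no weight in the level method. If the weights are fixed in advance, the conclusion fails even when the shape of the cost is known.

\begin{proposition}\label{prop:fixed}
Fix $a$, $B$ and $r>0$. Let $\Xi=(0,\infty)$, $\cB_k(\delta)=b_k\delta^{-r}$ and $\cE(t)=c_0+t$ with $c_0\ge0$. Any randomized rule that respects the budget and selects $\delta_k$ knowing only $b_0,\dots,b_k$ satisfies
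\[
\sup_b\ \frac{\E\,\cE(a^T\delta)}{\mathrm{OPT}(N,B)}\ge N^{1/r}.
\]
\end{proposition}
\begin{proof}
On the sequence $b_k=Q^{k+1}$, some slot $l$ receives expected work at most $B/N$. Replace $b_k$ by $1$ for $k>l$, which does not affect that slot. By Jensen's inequality, $\E\,a^T\delta\ge a_l(b_lN/B)^{1/r}$. By H\"older's inequality and its equality case,
\[
\mathrm{OPT}(N,B)=c_0+B^{-1/r}\Big(\sum_k(b_ka_k^r)^{\frac1{r+1}}\Big)^{\frac{r+1}r}.
\]
As $Q\to\infty$, this is $(1+o(1))\,a_l(b_l/B)^{1/r}$, uniformly in $l$.
\end{proof}

\subsection{Online version}
We now allow $\mu\ge0$ and fix neither $N$ nor $B$. Let $\mathrm{Risk}_h(B)$ be the infimum of the worst-case expected error over \emph{all} randomized methods that know $h$, have an informative oracle whose calls need work exactly $h(\delta)$, and spend at most $B$. When $\cB_k=h$, this quantity is at most the value \eqref{eq:master} of any method for this oracle, with any horizon. Define
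\begin{equation}\label{eq:Phi}
\Phi_j=\inf_{\delta\le s_j}\frac{h(\delta)}{\rho_j(\delta)}=\kappa_j\inf_{\kappa_j^{-1/2}\le\theta\le1}\theta\,h(\theta s_j),\qquad W_J=\sum_{j=1}^J\Phi_j .
\end{equation}

\paragraph{Rule 2.} At level $j$, the \emph{candidates} are $\delta^{(l)}=2^{-l}s_j$ for the integers $0\le l\le\frac12\log_2\kappa_j$. Their credits are $\rho^{(l)}=2^l/\kappa_j$. Run rounds with prices $T=1,2,4,\dots$. In a round, take the candidates in turn. Request $\delta^{(l)}$ repeatedly, with time limit $T\rho^{(l)}$, until its counts in this round satisfy
\[
\#\text{aborts}-2\cdot\#\text{successes}=4 .
\]
As soon as the level is completed, start the next level with $T=1$.

\begin{theorem}\label{thm:online}
Let Assumption S hold, and let $J(B)=\max\{J\ge0\mid W_J\le36B\}$.
\begin{enumerate}
\item[(i)] The level method with Rule~2 completes level $J$ after expected work at most $200\,W_J$. If calls always finish within $h(\delta)$, the work is at most $100\,W_J$ surely.
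\item[(ii)] For every $B>0$, $\mathrm{Risk}_h(B)\ge2^{-29}s_{J(B)}$.
\end{enumerate}
Consequently, for every $h$ and every $B$, this one method reaches and maintains $F(x)-F^*\le C\,\mathrm{Risk}_h(B)$ after expected work at most $CB$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:online}.\end{proof}

\subsection{Closed-form costs}\label{sec:closed}
\begin{corollary}\label{cor:closed}
Let $\varepsilon\le2^{-30}LR^2$ and $\kappa_\varepsilon=\min\{L/\mu,LR^2/\varepsilon\}$. The minimal budget $B(\varepsilon)=\inf\{B\mid\mathrm{Risk}_h(B)\le\varepsilon\}$ satisfies
\[
B(\varepsilon)\asymp
\begin{cases}
\big(\frac{LR^2}\varepsilon\big)^r\,\kappa_\varepsilon^{\min\{1,(1+r)/2\}}&\text{if }h(\delta)=\max\{1,(LR^2/\delta)^r\},\ r>0,\\[4pt]
\sqrt{\kappa_\varepsilon}\,\log\frac{LR^2}\varepsilon\,\big(1+\log_+\frac{\mu R^2}\varepsilon\big)&\text{if }h(\delta)=1+\log_+(LR^2/\delta).
\end{cases}
\]
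The constants depend on $r$ only, and Rule~2 attains these orders.
\end{corollary}
\begin{proof}
In both cases $\theta h(\theta s_j)$ is monotone in $\theta$. Hence $\Phi_j=2^{rj}\kappa_j^{\min\{1,(1+r)/2\}}$ in the first case and $\Phi_j\asymp j\sqrt{\kappa_j}$ in the second. Let $J$ be the least integer with $3s_J\le\varepsilon$. Summing shows that $W_J$ has the stated order, and that $W_{j+1}\asymp W_j$ for $j\ge1$. Theorem~\ref{thm:online}(i) gives $B(\varepsilon)\le100W_J$. If $\mathrm{Risk}_h(B)\le\varepsilon$, part (ii) gives $J(B)\ge\max\{1,J-32\}$, and $36B\ge W_{J(B)}$ concludes.
\end{proof}

The change of regime at $r=1$, seen in \cite{Suv} for the upper bounds of a related model, is here a property of the problem itself.

\begin{example}[\emph{a polynomial gain}]
Take $\mu=0$, $L=R=1$, $\varepsilon=s_J$ and $h(\delta)=1+(\varepsilon^{5/4}/\delta)^2$. This models a fixed overhead plus a slow inner solver. The choice $\theta=\varepsilon^{1/4}$ gives $\Phi_J\le2\varepsilon^{-3/4}$. Since $\rho_j\ge\sqrt2\rho_{j+1}$ when $\mu=0$, we have $W_J\le4\Phi_J$. So Rule~2 reaches error $3\varepsilon$ with work $O(\varepsilon^{-3/4})$.

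The bound of the gradient method needs $\Omega(\varepsilon^{-1})$ calls to certify this error. That of the fast gradient method needs $N=\Omega(\varepsilon^{-1/2})$ calls, a constant fraction of them at accuracy $O(\varepsilon/N)$. Both therefore cost $\Omega(\varepsilon^{-1})$ under every schedule, including the solution of \eqref{eq:master}.
\end{example}

\section{Conclusion}
When oracle calls can be interrupted, a cost model is worth at most constant factors in the two settings studied here. Under a common cost law, the same is true of randomization and of any redesign of the method. We leave open the sharp constants, the nonconvex case, and the analogue of Theorem~\ref{thm:general} under strong convexity, where impact coefficients grow geometrically.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}
At level $j$, let $V=F(x)-F^*+\frac\gamma2\|z-x^*\|^2$. Since $\gamma=\max\{\mu,s_j/R^2\}$, we have $0\le(\gamma-\mu)R^2\le s_j$.

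Consider a successful step. We have $\tau\le\rho\le\kappa_j^{-1/2}\le\theta\le1$, so $\beta=\tau/\theta$ lies in $[\tau,1]$. Moreover $\beta y=(\beta-\tau)x+\tau z$. Add \eqref{eq:step} at $u=x$ with weight $\beta-\tau$ and at $u=x^*$ with weight $\tau$. Together with $F(x_+)\le(1-\beta)F(x)+\beta F(w)$, this gives
\begin{equation}\label{eq:one}
F(x_+)-F^*\le(1-\tau)(F(x)-F^*)-\tau\ip g{x^*-z}-\frac{\tau\mu}2\|x^*-y\|^2-\frac\beta{2L}\|g\|^2+\beta\delta .
\end{equation}
The point $z_+$ minimizes over $X$ the $\gamma$-strongly convex quadratic
\[
Q(u)=\frac{(1-\tau)\gamma}2\|u-z\|^2+\tau\ip g{u-z}+\frac{\tau\mu}2\|u-y\|^2+\frac{\tau(\gamma-\mu)}2\|u-x_0\|^2 .
\]
Minimizing the first two terms shows that $Q\ge-\frac{\tau^2\|g\|^2}{2(1-\tau)\gamma}=-\frac\beta{2L}\|g\|^2$. Hence
\[
\frac\gamma2\|z_+-x^*\|^2\le Q(x^*)-Q(z_+)\le Q(x^*)+\frac\beta{2L}\|g\|^2 .
\]
Adding \eqref{eq:one} and using $\delta\le\theta s_j$, we get
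\[
V_+\le(1-\tau)V+\tfrac32\tau s_j,\qquad\text{where}\quad1-\tau=\frac1{1+\rho}\le2^{-\rho}.
\]
Suppose that $V\le3s_{j-1}=6s_j$ when level $j$ starts, as is the case for $j=1$. Then this bound persists during the level. At completion, $V\le\frac32s_j+\frac14\cdot\frac92s_j\le3s_j$. Passing to the next level does not increase $\gamma$, hence does not increase $V$. Induction on $j$ concludes. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Parameters} Put $\kappa=\kappa_J\ge2$ and
\[
K=\max\{1,\kappa/3\},\quad\Lambda=L/3,\quad\nu=\Lambda/K,\quad p=\frac K{K+1},\quad M=\lceil\sqrt{2K}\rceil+1 .
\]
Then $\kappa/3\le K\le\kappa$, $\nu\ge\mu$, $\nu+2\Lambda\le L$, $M(M-1)>2K$ and $M\le4\sqrt K$. For real $t\ge0$, let
\[
c_t=RK^{-1/2}p^t,\qquad e_t=\Lambda c_t^2 .
\]
Define $H$ by $p^{2H}=1/2$, so that $e_{t+H}=e_t/2$. We have $H\ge\frac{\ln2}2K\ge K/3\ge\kappa/9$, and $M\le12H$.

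Let $j_0=\lceil\log_2\kappa\rceil\in\{1,\dots,J\}$. Then $s_{j_0}/3\le e_0\le2s_{j_0}$. Also $\kappa_j=\kappa$ for $j_0\le j\le J$, and $\sum_{j<j_0}\sqrt{\kappa_j/\kappa}\le4$. Set
\[
t_1=M+3H,\qquad t_{j+1}=t_j+H\sqrt{\kappa_j/\kappa}\quad(1\le j\le J).
\]
These points satisfy $t_j-M\ge H(3+\max\{0,j-j_0\})$ and $t_{J+1}\le H(20+J-j_0)$. Therefore, for $1\le j\le J$,
\begin{equation}\label{eq:breaks}
4e_{t_j-M}\le s_j,\qquad t_{j+1}-t_j\ge\tfrac19\sqrt{\kappa\kappa_j},\qquad e_{t_{J+1}}\ge2^{-22}s_J .
\end{equation}
Let $D=\lceil t_{J+1}+K\rceil$ and
\[
S=\sum_{t=0}^{M-1}(p^t-p^M)=K+1-(K+1+M)p^M .
\]
Since $p^{-M}\ge1+\frac MK+\frac{M(M-1)}{2K^2}>\frac{K+1+M}K$, we have $S>1$. Fix $\eta>0$ such that $\eta\le c_D/(4D)$ and $2M\eta<(S-1)c_D$.

\paragraph{The function} Let $U\in\R^{d\times D}$ have uniformly random orthonormal columns $u_0,\dots,u_{D-1}$, where $d$ is chosen below. With $c=(c_l)_{l\in[D]}$, define
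\begin{gather*}
P=\Big\{v\in\R_+^D\;\Big|\;\sum_{l\ge i}v_l\le c_i\ \ \forall i\in[D]\Big\},\qquad q(v;\xi)=\ip v{\xi+c}-\tfrac12\|v\|^2,\\
F(x)=\frac\nu2\|x\|^2+\Lambda\max_{v\in P}q(v;U^Tx).
\end{gather*}
Take $x_0=0$ and $X=\{x\mid\|x\|\le R\}$. The function $F$ is $\nu$-strongly convex and $L$-smooth, with $\nabla F(x)=\nu x+\Lambda U\Pi_P(U^Tx+c)$. Since $(1-p)c\in P$ and $\nu p=\Lambda(1-p)$, the gradient vanishes at $x^*=-pUc$. From $p^2/(1-p^2)=K^2/(2K+1)\in[K/3,K/2]$ we get $\|x^*\|\le R$. Smoothness then gives $F(0)-F^*\le LR^2$.

Call a point $y$ \emph{$i$-blind} if $|\ip{u_l}y|\le\eta$ for all $l\in[D]$ with $l\ge i$. Note that $\ip{u_l}{x^*}=-c_{l+1}$ and $p^K\le1/2$. If $y$ is $i$-blind and $D-i\ge K$, strong convexity yields
\begin{equation}\label{eq:gap}
F(y)-F^*\ge\frac\nu2\sum_{l=i}^{D-1}\Big(\frac{c_{l+1}}2\Big)^2\ge\frac\nu8\,c_i^2\cdot\frac K3\cdot\frac34=\frac{e_i}{32}.
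\end{equation}

\paragraph{Truncating the inner problem} Let $P_i=\{v\in P\mid v_l=0\ \forall l\ge i\}$, so that $P_i=P$ for $i\ge D$. Let $y$ be $i$-blind, $\xi=U^Ty$, and $\zeta_m=\max_Pq(\cdot;\xi)-\max_{P_{i+m}}q(\cdot;\xi)$. We claim that
\begin{equation}\label{eq:trunc}
\zeta_0\le2c_i^2,\qquad\zeta_m\le c_i^2/m\quad(m\ge1),\qquad\zeta_M=0 .
\end{equation}
We may assume $i+m<D$. Let $v^*$ be the maximizer over $P$, and $A=\sum_{l\ge i}v^*_l\le c_i$. Deleting mass, or moving it to a smaller index, preserves membership in $P$.

Deleting the coordinates $l\ge i$ of $v^*$ loses at most $A(c_i+\eta)\le2c_i^2$. This is the first claim.

For the second, remove the mass $A'=\sum_{l\ge i+m}v_l^*$ and spread it evenly over the indices $i,\dots,i+m-1$. The term $\ip vc$ does not decrease. The term $\ip v\xi$ decreases by at most $2\eta c_i\le c_i^2/(2m)$. The term $\frac12\|v\|^2$ increases by at most $\frac{A'(A-A')}m+\frac{A'^2}{2m}\le\frac{c_i^2}{2m}$.

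For the third, suppose that $v_l^*>0$ for some $l\ge i+M$. For $i\le n<i+M$, moving mass from $l$ to $n$ cannot increase $q$. Thus $\xi_n+c_n-v_n^*\le\xi_l+c_l-v_l^*$, and so $v_n^*\ge c_n-c_{i+M}-2\eta$. Summing over $n$ gives $A\ge Sc_i-2M\eta>c_i$, a contradiction.

\paragraph{The oracle} On the query $(y,\delta)$, let $i\in\{0,\dots,D\}$ be the least index for which $y$ is $i$-blind, and let
\[
m=m(i,\delta)=\min\{M,\lfloor4e_i/\delta\rfloor\}.
\]
Let $v$ maximize $q(\cdot;\xi)$ over $P_{i+m}$. The oracle returns
\[
\varphi=\tfrac\nu2\|y\|^2+\Lambda q(v;\xi),\qquad\tilde g=\nu y+\Lambda Uv .
\]
By \eqref{eq:trunc}, $2\Lambda\zeta_m\le\delta$. Indeed, $m=0$ means $\delta>4e_i$, and $1\le m<M$ implies $m\ge2e_i/\delta$.

To check \eqref{eq:info}, put $\xi'=U^Tu$. Then
\[
F(u)-\varphi-\ip{\tilde g}{u-y}=\tfrac\nu2\|u-y\|^2+\Lambda\big[\max\nolimits_Pq(\cdot;\xi')-q(v;\xi')\big].
\]
The bracket is nonnegative. The maximum is $1$-smooth in $\xi$, and strong concavity gives $\frac12\|v^*-v\|^2\le\zeta_m$. So the bracket is at most
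\[
\zeta_m+\ip{v^*-v}{\xi'-\xi}+\tfrac12\|\xi'-\xi\|^2\le2\zeta_m+\|u-y\|^2 .
\]
Since $\nu\ge\mu$ and $\nu+2\Lambda\le L$, inequality \eqref{eq:info} holds.

\paragraph{What a method can see} Fix the random seed of the method and consider the following simulated run, starting from $I_0=0$. On the query $(y_k,\delta_k)$, let $i_k$ be the least $i\in\{0,\dots,I_k\}$ such that $|\ip{u_l}{y_k}|\le\eta$ for all $i\le l<I_k$. Answer as above, with $i_k$ and $m_k=m(i_k,\delta_k)$ in place of $i$ and $m$. Then set
\[
I_{k+1}=\min\{D,\max\{I_k,i_k+m_k\}\}.
\]
The simulation reads the columns of $U$ in order. When $y_k$ is produced, it has read only those with index below $I_k$. Conditionally on them, each other column is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Chebyshev's inequality, $y_k$ fails to be $I_k$-blind with probability at most $DR^2/((d-D)\eta^2)$. The same holds for the output $\hat x$ and the final counter $I$.

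Choose $d\ge D+2(N+1)DR^2/\eta^2$. With probability at least $1/2$, none of these failures occurs. On that event each $i_k$ is the index used by the true oracle, so by induction the simulated and true runs coincide. We work on this event.

\paragraph{Counting credit} If $I<t_{J+1}$, then \eqref{eq:gap} and \eqref{eq:breaks} give $F(\hat x)-F^*\ge2^{-27}s_J$.

Otherwise the intervals $[I_k,I_{k+1}]$ cover $[t_1,t_{J+1}]$. Let $\lambda_{kj}$ be the fraction of the length of $[I_k,I_{k+1}]$ that lies in $[t_j,t_{j+1}]$, with $\lambda_{kj}=0$ if $I_{k+1}=I_k$. Clearly $\sum_j\lambda_{kj}\le1$.

Suppose that $\lambda_{kj}>0$. Then $1\le I_{k+1}-I_k\le m_k$ and $i_k\ge I_{k+1}-M>t_j-M$. By \eqref{eq:breaks}, $4e_{i_k}\le s_j$. Hence $1\le m_k\le\min\{4\sqrt\kappa,s_j/\delta_k\}$. In particular $\delta_k\le s_j$, and since $\kappa_j\le\kappa$,
\[
\rho_j(\delta_k)\ge\frac{m_k}{4\sqrt{\kappa\kappa_j}}\ge\frac{I_{k+1}-I_k}{4\sqrt{\kappa\kappa_j}} .
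\]
Therefore $\sum_k\lambda_{kj}\rho_j(\delta_k)\ge(t_{j+1}-t_j)/(4\sqrt{\kappa\kappa_j})\ge1/36$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
The rule makes $n$ calls with limit $B/n$, so it respects the budget. Put
\[
\psi(\delta)=\max\big\{s_0/N^2,\ \delta,\ \sqrt{s_0\delta/N}\big\}.
\]
Since $\mu=0$, for $\delta\le s_j$ we have
\begin{equation}\label{eq:rho0}
\rho_j(\delta)=\min\big\{\sqrt{s_j/s_0},\ s_j^2/(s_0\delta)\big\}.
\end{equation}
Fix a benchmark and any schedule $\delta^*$ feasible in \eqref{eq:master}. Let $\bar\delta=a^T\delta^*/\|a\|_1$, which belongs to $\Xi$.

\paragraph{The benchmark's bound} We claim that
\begin{equation}\label{eq:bench}
\cE(a^T\delta^*)=\cE(\|a\|_1\bar\delta)\ge2^{-40}\min\{s_0,\psi(\bar\delta)\}.
\end{equation}
Let $J\ge1$ be the least integer with $s_J<36^{-2}\min\{s_0,\psi(\bar\delta)\}$. Apply Theorem~\ref{thm:lower} to the benchmark run at the constant accuracy $\bar\delta$. Condition \eqref{eq:split} would imply $N\rho_J(\bar\delta)\ge1/36$. This forces $\bar\delta\le s_J$, and then $s_J\ge36^{-2}\psi(\bar\delta)$ by \eqref{eq:rho0}, which is false. So the expected error on the random instance is at least $2^{-28}s_J$. As $2\cdot36^2<2^{12}$, this proves \eqref{eq:bench}.

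\paragraph{Good slots} Let $\hat\delta=8\bar\delta/\sigma$. Call slot $k$ \emph{good} if $\cB_k(\hat\delta)\le B/n$. At least $N/2$ indices satisfy $a_k\ge\sigma\|a\|_1/N$. At most $N/8$ of those have $\delta_k^*>\hat\delta$, because each such index contributes more than $8a^T\delta^*/N$ to $a^T\delta^*$. At most $n-1\le N/8$ indices have $\cB_k(\delta_k^*)>B/n$. By monotonicity of $\cB_k$, at least $N/4$ slots are good.

The number $Y$ of selected good slots is a sum of independent Bernoulli variables, with mean at least $N/32$. Chernoff's bound gives $\Pr(Y<N/64)\le e^{-N/256}$.

\paragraph{Duration of a level} Let $\varepsilon=\psi(\hat\delta)$ and consider a level $j$ with $s_j\ge\varepsilon$. Write $\hat\theta=\theta_j(\hat\delta)$ and $\hat\rho=\rho_j(\hat\delta)=2^{-j}/\hat\theta$. By \eqref{eq:rho0}, $N\hat\rho\ge\sqrt{s_j/\varepsilon}\ge1$.

Let $i_j\ge0$ be the largest integer with $4^{i_j}\le N\hat\rho$. It is drawn with probability $\pi_j\ge1/(2\sqrt{N\hat\rho})$. When it is drawn, the request lies in $[s_j\hat\theta,4s_j\hat\theta)$. Such a request is at least $\hat\delta$, so it succeeds in a good slot, and it earns credit at least $\hat\rho/4$. Thus level $j$ ends after at most $\lceil8/\hat\rho\rceil\le9/\hat\rho$ such draws in selected good slots.

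Count time in selected good slots. Each wait $G$ for such a draw, truncated at the end of the level or of the run, satisfies $\Pr(G>t)\le e^{-\pi_jt}$ for integers $t\ge0$. Hence $(\E G^8)^{1/8}\le1+(8!)^{1/8}/\pi_j\le5/\pi_j$. By Minkowski's inequality, the number $Z_j$ of selected good slots spent at level $j$ satisfies
\[
(\E Z_j^8)^{1/8}\le90\sqrt{N/\hat\rho}\le90N(\varepsilon/s_j)^{1/4}.
\]

\paragraph{Expected error} Let $J\ge1$ satisfy $s_J\ge\varepsilon$. Summing a geometric series, $Z=\sum_{j\le J}Z_j$ satisfies $(\E Z^8)^{1/8}\le CN(\varepsilon/s_J)^{1/4}$. If level $J$ is not completed, then $Z=Y$. By Markov's inequality,
\[
\Pr(\text{level $J$ is not completed})\le e^{-N/256}+C(\varepsilon/s_J)^2\le C(\varepsilon/s_J)^2,
\]
where we used $e^{-N/256}\le CN^{-4}\le C(\varepsilon/s_0)^2$. If the run ends during level $J$, its error is at most $6s_J$ by Lemma~\ref{lem:level}. Therefore
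\[
\E[F(x)-F^*]\le6\varepsilon+\sum_{J\ge1:\,s_J\ge\varepsilon}6s_J\cdot C(\varepsilon/s_J)^2\le C\varepsilon\le\frac{8C}\sigma\,\psi(\bar\delta).
\]
The error is also at most $3s_0$ surely. Combine these two bounds with \eqref{eq:bench} and take the infimum over $\delta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\paragraph{Part (i)} Fix a level $j$. Given $\delta\le s_j$, choose $l$ with $\theta_j(\delta)\le2^{-l}<2\theta_j(\delta)$. Then $\delta^{(l)}$ is a candidate, $\delta^{(l)}\ge\delta$ and $\rho^{(l)}\ge\rho_j(\delta)/2$. There are finitely many candidates, so one of them, say $l^*$, satisfies $h(\delta^{(l^*)})\le2\Phi_j\rho^{(l^*)}$. Let $T_0$ be the least price that is at least $2\Phi_j$. Since $\Phi_j\ge1$, we have $T_0\le4\Phi_j$.

In a round with price $T\ge T_0$, each call of candidate $l^*$ succeeds with conditional probability at least $1/2$. Since $\frac12\cdot\frac32+\frac12\cdot\frac49<1$, the process $(3/2)^{\#\text{aborts}-2\,\#\text{successes}}$ of this candidate is a supermartingale. By the maximal inequality, the exponent reaches $4$ with probability at most $(2/3)^4<1/4$. The price can double only if this happens. So the last price $T_{\rm f}$ of the level satisfies $\Pr(T_{\rm f}\ge2^iT_0)\le4^{-i}$, and $\E T_{\rm f}\le2T_0\le8\Phi_j$. If calls always finish within $h(\delta)$, then $T_{\rm f}\le T_0\le4\Phi_j$.

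A candidate with $n_l$ successes in a round makes at most $3n_l+4$ calls in it. Since $\sum_l\rho^{(l)}\le2$, a round with price $T$ that collects credit $\chi$ costs at most $T(3\chi+8)$. A level collects credit at most $3$, and its prices sum to at most $2T_{\rm f}$. Its work is therefore at most $9T_{\rm f}+16T_{\rm f}=25T_{\rm f}$. Summing over $j\le J$ proves (i).

\paragraph{Part (ii)} When calls need work exactly $h(\delta)$, an aborted call carries no information on the instance and can be ignored. Since $h\ge1$, at most $N=\lceil B\rceil$ calls are completed. Apply Theorem~\ref{thm:lower} with $J=J(B)+1$. If \eqref{eq:split} held, then
\[
B\ge\sum_kh(\delta_k)\ge\sum_{j=1}^J\sum_k\lambda_{kj}\,h(\delta_k)\ge\sum_{j=1}^J\Phi_j\sum_k\lambda_{kj}\,\rho_j(\delta_k)\ge\frac{W_J}{36}>B,
\]
which is absurd. So the error is at least $2^{-27}s_J$ with probability at least $1/2$. Hence $\mathrm{Risk}_h(B)\ge2^{-28}s_J=2^{-29}s_{J(B)}$.

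Finally, Rule~2 completes level $J(B)$ after expected work at most $200W_{J(B)}\le7200B$. From then on, Lemma~\ref{lem:level} bounds its error by $3s_{J(B)}\le3\cdot2^{29}\,\mathrm{Risk}_h(B)$. \qed

\end{document}
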